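\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\BB}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bp}{\bar\pi^{\otimes N}}
\numberwithin{equation}{section}
\title{First-Order Sampling Error of Time-Discrete Random Batch Method without Uniform Ergodicity}
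\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ye and Zhou proved that the time-discrete random batch method samples $N$ weakly interacting particles with error $O(\sqrt\tau+e^{-\lambda t})$, uniformly in $N$, where $\tau$ is the time step. Estimates of this kind rest on a mixing rate independent of $N$, and no such rate exists once the McKean--Vlasov process has several invariant distributions. We show that, for smooth gradient forces, the bias does not depend on the mixing rate. It is $O(\tau)$, uniformly in $N$ and in the batch size, whenever the global minimizer of the free energy is nondegenerate and unique up to a finite symmetry group. The interaction may be arbitrarily strong, and nothing is assumed about the other critical points. The order in $\tau$ is optimal. For initial data near the minimizer, the error is $O(\tau+e^{-\lambda t}+e^{-\lambda N})$ at all times. The proof analyzes the level sets of the ratio between the numerical and exact invariant densities.
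\end{abstract}

\section{Introduction}
Particle systems with strong interactions often have several phases, and simulation is a principal way of studying them. We consider the interacting particle system (IPS)
\begin{equation}\label{IPS}
\d X_t^i=\Big(b(X_t^i)+\frac1{N-1}\sum_{j\ne i}K(X_t^i-X_t^j)\Big)\d t+\sigma\,\d W_t^i,\qquad i=1,\dots,N,
\end{equation}
with $X^i_t\in\R^d$ and gradient forces $b=-\nabla V$, $K=-\nabla U$. Rescaling space, we take $\sigma=\sqrt2$. The invariant distribution is
\[
\pi(x)\propto\exp\Big(-\sum_iV(x^i)-\frac1{2(N-1)}\sum_{i\ne j}U(x^i-x^j)\Big).
\]
The mean-field limit of \eqref{IPS} is the McKean--Vlasov process (MVP)
\begin{equation}\label{MVP}
\d\bar X_t=\big(b+K*\Law(\bar X_t)\big)(\bar X_t)\,\d t+\sqrt2\,\d W_t .
\end{equation}
Its free energy and self-consistency map are
\[
\F(\mu)=\int\mu\log\mu+\int V\d\mu+\frac12\int U*\mu\,\d\mu,\qquad \Gamma\mu\propto e^{-V-U*\mu}.
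\]
Let $\Z$ be the set of fixed points of $\Gamma$. These are the critical points of $\F$, and each is invariant for \eqref{MVP}. The global minimizers of $\F$ form a nonempty subset $\M\subset\Z$.

The random batch method of Jin, Li and Liu \cite{JLL} lowers the cost of a time step from $O(N^2)$ to $O(Np)$. At each time $t_n=n\tau$ one draws, uniformly and independently, a division $\D_n$ of $\{1,\dots,N\}$ into batches of size $p\ge2$. With $\CC(i)$ the batch of $i$, the discrete random batch interacting particle system (discrete RB--IPS) is
\begin{equation}\label{RB}
\tilde Y^i_{n+1}=\tilde Y^i_n+\Big(b(\tilde Y^i_n)+\frac1{p-1}\sum_{j\in\CC(i),\,j\ne i}K(\tilde Y^i_n-\tilde Y^j_n)\Big)\tau+\sqrt2\,(W^i_{t_{n+1}}-W^i_{t_n}).
\end{equation}
The case $p=N$ is the Euler--Maruyama scheme. We write $\nu\tilde q_{n\tau}$ for the law of $\tilde Y_n$ when $\tilde Y_0\sim\nu$, and $\tilde\pi$ for the invariant distribution of \eqref{RB}. Errors are measured in the Wasserstein distance $\W_1$ with the normalized cost $\frac1N\sum_i|x^i-y^i|$. For measures on $\R^d$, $\W_1$ and $\W_2$ are the usual distances.

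Building on \cite{JLYZ}, Ye and Zhou \cite[Theorem 3.6]{YZ} proved that
\begin{equation}\label{old}
\W_1(\nu\tilde q_{n\tau},\pi)\le C\sqrt\tau+Ce^{-\lambda n\tau}
\end{equation}
with $C,\lambda$ independent of $N,\tau,p$, provided that $K$ is small. Later work raised the order. Huang, Jin and Li \cite{HJL} bounded the normalized relative entropy with respect to the tensorized MVP by $O(\tau^2+1/N)$ for all times. They assume that the confinement dominates the interaction and that a log-Sobolev inequality (LSI) holds along the mean-field flow. Li, Wang and Jin \cite{LWJ} obtained $O(k\tau^2+k^2/N^2)$ for $k$-particle marginals, with a constant that grows exponentially in time.

These results do not describe the bias beyond a phase transition. There the mixing time can be exponentially large in $N$, and the batch noise is known to shift the transition \cite{GLM}. Two questions arise.
\begin{enumerate}
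\item Does a time step independent of $N$ still select the correct phase?
\item If it does, is the bias still of first order, uniformly in $N$?
\end{enumerate}
We answer both affirmatively for the potentials of Assumption \ref{as:pot}, which contains no smallness condition.
\begin{enumerate}
\item \textbf{(Corollary \ref{cor:phase}) The method selects the global minimizers.}

For $\tau$ below a threshold independent of $N$, the empirical measure under $\tilde\pi$ is close to $\M$, except with probability exponentially small in $N$.

\item \textbf{(Theorem \ref{thm:main}) The bias is $O(\tau)$.}

If the global minimizer is nondegenerate and unique up to a finite symmetry group, then
\begin{equation}\label{new1}
\lim_{n\to\infty}\W_1(\nu\tilde q_{n\tau},\pi)=\W_1(\tilde\pi,\pi)\le C\tau\qquad\text{for all }N\text{ and }p.
\end{equation}

\item \textbf{(Theorem \ref{thm:main}) The long-time error is $O(\tau+e^{-\lambda t}+e^{-\lambda N})$.}

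If in addition $\nu$ respects the symmetry and the initial empirical measure lies in a fixed neighborhood of $\M$, then
\begin{equation}\label{new2}
\W_1(\nu\tilde q_{n\tau},\pi)\le C\tau+Ce^{-\lambda n\tau}+Ce^{-\lambda N},\qquad\forall n\ge0.
\end{equation}
When $\Z$ is a single point, the last term and these restrictions on $\nu$ disappear.
\end{enumerate}
The constants do not depend on $N$, $\tau$ or $p$. The condition on the minimizer holds for a dense set of potentials. Compared with \cite{YZ}, we require gradient forces and somewhat more regularity, and our constants are not explicit.

Section 2 presents the level set method. Section 3 proves \eqref{new1} and \eqref{new2}. Section 4 treats the MVP and gives an example with several invariant distributions.

\section{Level sets for long-time error analysis}
We write $H(\varrho|\pi)=\int\log(\varrho/\pi)\,\d\varrho$ and $I(\varrho|\pi)=\int|\nabla\log(\varrho/\pi)|^2\d\varrho$. Standard facts about the LSI are used as in \cite{BGL}: tensorization, the Holley--Stroock perturbation lemma, and the implied Poincar\'e, Talagrand and concentration inequalities.

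\subsection{A review of earlier approaches}
The triangle inequality framework \cite{YZ,DE} combines a finite-time error with a contraction. The entropy method \cite{VW,MFWB,LW,HJL} combines a drift error with an LSI. In both, the bound on the bias deteriorates with the mixing time.

Uniform LSIs for $\pi$ are now known well beyond weak interaction \cite{SW,BBD,Mon,DGR}, but they fail when $\F$ has a critical point that is not a minimizer \cite{DGPS}. Confinement near a stable equilibrium has been studied in \cite{CC}. Such local information does not determine the weights that an invariant distribution gives to the phases. The Fisher information of a Langevin scheme can be bounded without any mixing \cite{BCESZ}, but it hardly depends on those weights either.

\subsection{Main lemma for the invariant density}
The Fisher information bound holds separately on each level set of the density ratio. We record this in a Caccioppoli-type lemma.

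\begin{lemma}\label{lem:main}
Let $\rho,\pi$ be positive $C^1$ probability densities and $g=\log(\rho/\pi)$. Suppose that $\nabla g,v\in L^2(\rho)$ and
\begin{equation}\label{weak}
\int\nabla\phi\cdot(\nabla g-v)\,\d\rho=0,\qquad\forall\phi\in C_c^\infty.
\end{equation}
\begin{enumerate}
\item For every bounded piecewise continuous $\psi\ge0$,
\begin{equation}\label{level}
\int\psi(g)|\nabla g|^2\d\rho\le\int\psi(g)|v|^2\d\rho.
\end{equation}
\item For every positive $C^1$ probability density $\varrho$,
\begin{equation}\label{logcacc}
\|\nabla g\|_{L^2(\varrho)}\le I(\varrho|\pi)^{1/2}+\|v\|_{L^2(\varrho)}.
\end{equation}
\item If $\pi$ has Poincar\'e constant $C_P$, then for every Borel set $E$,
\begin{equation}\label{crude}
\int_E(\sqrt\rho-\sqrt\pi)^2\d x\le4C_P\|v\|_{L^4(\rho)}^2\big(\rho(E)+\pi(E)\big)^{1/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By cutoff and mollification, \eqref{weak} extends to bounded locally Lipschitz $\phi$ with $\nabla\phi\in L^2(\rho)$. For compactly supported $\psi$, take $\phi=\int_0^g\psi$ and apply the Cauchy--Schwarz inequality. Monotone convergence then gives \eqref{level}.

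Next take $\phi=\chi^2\varrho/\rho$ with $\chi\in C_c^\infty$, and put $w=\chi\nabla\log(\varrho/\pi)+2\nabla\chi$. Then $w-\chi\nabla g$ is orthogonal to $\chi\nabla g-\chi v$ in $L^2(\varrho)$. Hence $\|\chi\nabla g\|\le\|w\|+\|\chi v\|$ in that space, and \eqref{logcacc} follows as $\chi\uparrow1$.

Finally let $f=e^{g/2}$, $\omega=\min\{|f-1|,1\}$, $u=(f-1)\omega$ and $\kappa=C_P\|v\|^2_{L^4(\rho)}$. By \eqref{level},
\[
\pi(|u|)\le\pi\big((f-1)^2\big)\le2\Var_\pi f\le\kappa/2.
\]
Since $|\nabla u|\le\omega f|\nabla g|$ and $\omega^2f\le2|u|$, \eqref{level} also gives
\[
\Var_\pi u\le C_P\int\omega^2|v|^2\d\rho\le2\kappa\|u\|_{L^2(\pi)}.
\]
Thus $\|u\|_{L^2(\pi)}\le\frac52\kappa$. Integrating $(f-1)^2\le|u|(1+f)$ over $E$ proves \eqref{crude}.
\end{proof}

\subsection{Application to the particle system}
A time average $\rho$ of the stationary scheme satisfies \eqref{weak}, with $v$ of size $\tau$ per particle. By \eqref{level}, we can localize $\rho$ near any level of $g$ and keep the Fisher information small. A measure with small Fisher information lives near $\Z$, so every level of $g$ must be attained near $\Z$. On the other hand, \eqref{logcacc} shows that $g/N$ takes only countably many values on $\Z$ in the limit $N\to\infty$, $\tau\to0$. The range of $g/N$ therefore shrinks to a point. No transition time between phases has to be estimated.

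\section{Error analysis of discrete RB--IPS for IPS}
The following assumption is in force from now on.

\begin{assumption}\label{as:pot}
$V=V_0+V_1$ is $C^3$, where $\nabla^2V_0\ge\alpha I$ for some $\alpha>0$, and $V_1,\nabla V_1,\nabla^2V,\nabla^3V$ are bounded. Moreover $U(x)=\int e^{\mathrm i\xi\cdot x}m(\d\xi)$ for an even real signed measure $m$ with $\int(1+|\xi|^3)\,|m|(\d\xi)<\infty$.
\end{assumption}

Every even Schwartz function and every even smooth periodic function is an admissible $U$. Constants $C,c>0$ never depend on $N,\tau,p$ or time. We use the notation
\[
\|x\|=\frac{|x|}{\sqrt N},\qquad\BB_R=\{\|x\|\le R\},\qquad\mu^x=\frac1N\sum_i\delta_{x^i},\qquad\A_\delta=\{x:\W_2(\mu^x,\M)\le\delta\}.
\]
Let $B=\nabla\log\pi$ and $B_\D$ be the drifts of \eqref{IPS} and \eqref{RB} on $\R^{Nd}$. They have a common Lipschitz constant $L$ independent of $N,p,\D$. We interpolate the scheme by
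\[
Y_t=\tilde Y_n+(t-t_n)B_{\D_n}(\tilde Y_n)+\sqrt2\,(W_t-W_{t_n}),\qquad t\in[t_n,t_{n+1}],
\]
and set $\rho_t=\Law(Y_t)$.

We always assume $\tau\le\tau_0$. Here $\tau_0\le\min\{1,1/\alpha,1/(2L)\}$ depends only on $V,U$ and is so small that
\begin{equation}\label{diss}
|x+s(b(x)+\gamma)|^2\le(1-\alpha s)|x|^2+Cs\qquad\text{for }s\le\tau_0,\ |\gamma|\le\|K\|_\infty.
\end{equation}
Initial laws $\nu$ satisfy $\max_i\int|x^i|^4\d\nu\le M_4$, and constants may depend on $M_4$. After decreasing $\tau_0$, \cite[Theorem 3.4]{YZ} gives $\sup_{n,i}\E|\tilde Y_n^i|^4\le C$.

\subsection{Density and moment estimates}
The first lemma is a discrete form of the integration by parts formula and the Harnack inequality of F.-Y.~Wang \cite{FYW}. It holds for any initial law.

\begin{lemma}\label{lem:ibp}
For $t>0$ there is a random vector $M_t\in\R^{Nd}$ such that, conditionally on all divisions,
\begin{equation}\label{ibp}
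\E\nabla\phi(Y_t)=\E[\phi(Y_t)M_t],\qquad\E e^{\theta\cdot M_t}\le e^{C|\theta|^2/(t\wedge1)}
\end{equation}
for $\phi\in C_b^1$ and $\theta\in\R^{Nd}$. Moreover, for $t\ge2$, Borel sets $S$ and starting points $x,y$,
\begin{equation}\label{harnack}
\PP_x(Y_t\in S)^2\le e^{C|x-y|^2}\,\PP_y(Y_t\in S).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:density}
Let $\varrho$ be a positive $C^1$ density which is a mixture of laws $\rho_t$ with $t\ge1$, and let $\int\|x\|^2\d\varrho\le R_0^2$. There is $C=C(V,U,R_0)$ such that, for $R\ge1$ and $x,y\in\BB_R$,
\begin{equation}\label{density}
|\log\varrho(x)|\le CNR^2,\qquad|\log\varrho(x)-\log\varrho(y)|\le CNR^2\|x-y\|^{1/2}.
\end{equation}
\end{lemma}

The explicit formula for $\pi$ shows that it satisfies \eqref{density} as well.

\begin{lemma}\label{lem:inv}
The scheme has a unique invariant distribution $\tilde\pi$, and
\begin{equation}\label{slow}
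\W_1(\nu\tilde q_{n\tau},\tilde\pi)\le C\exp(-e^{-CN}n\tau).
\end{equation}
If $Y_0\sim\tilde\pi$, then $\E\exp\big(\frac\alpha8\sum_{i\in\mathcal I}|Y_t^i|^2\big)\le e^{C|\mathcal I|}$ for every $t$ and every index set $\mathcal I$.
\end{lemma}

The three lemmas are proved in the Appendix.

\subsection{Drift error of discrete RB--IPS}
For $t\in(t_n,t_{n+1}]$ let $v_t(x)=\E[B_{\D_n}(\tilde Y_n)-B(Y_t)\,|\,Y_t=x]$. By It\^o's formula,
\begin{equation}\label{FP}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\Big(\nabla\log\frac{\rho_t}\pi-v_t\Big)\Big).
\end{equation}

\begin{lemma}\label{lem:drift}
For $t\in(t_n,t_{n+1}]$, $2\le r\le4/\tau$ and every $i$,
\begin{gather}
\|v_t^i\|_{L^r(\rho_t)}\le C\tau\Big(r+\sqrt{r/(t\wedge1)}+\max_k\|\tilde Y_n^k\|_{L^{2r}}^2\Big),\label{drift1}\\
|v_t(Y_t)|^2\le C\,\E\big[\,|W_t-W_{t_n}|^2+\tau^2(N+|\tilde Y_n|^2)\,\big|\,Y_t\big].\label{drift2}
\end{gather}
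\end{lemma}

The proof is in the Appendix. Gaining half an order by conditioning on $Y_t$ is an idea of \cite{MFWB,LW,HJL}, and the exchange of batch members is adapted from \cite{LWJ}.

Now start the scheme from $\tilde\pi$, so that $\rho_t$ is $\tau$-periodic, and define
\[
\rho=\frac1\tau\int_0^\tau\rho_t\,\d t,\qquad v=\frac1{\tau\rho}\int_0^\tau\rho_tv_t\,\d t,\qquad g=\log\frac\rho\pi.
\]
Since $\tilde\pi$ is unique, $\rho$ and $g$ are invariant under permutations of the particles and under the orthogonal symmetries of $(V,U)$.

\begin{corollary}\label{cor:rho}
The density $\rho$ satisfies \eqref{density} and the hypotheses of Lemma \ref{lem:main}, and $\W_1(\rho,\tilde\pi)\le C\tau$. For $2\le r\le4/\tau$ and every probability measure $\varrho$,
\begin{equation}\label{v}
\|v\|^2_{L^r(\rho)}\le CNr^2\tau^2,\qquad\int|v|^2\d\varrho\le C\tau\big(N+H(\varrho|\rho)\big).
\end{equation}
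In particular $I(\rho|\pi)\le CN\tau^2$.
\end{corollary}

\begin{proof}
The Gaussian mixture $\tilde\pi$ has bounded derivatives, and $\mathrm{id}+sB_\D$ is a $C^2$ diffeomorphism for $s\le\tau$. Hence the $\rho_t$ are bounded in $C_b^1$, and $\rho$ is positive and $C^1$. By periodicity we may take $t\ge1$ in all estimates.

By \eqref{ibp}, $\nabla\log\rho_t(Y_t)=-\E[M_t|Y_t]$. So each particle component of $\nabla\log(\rho_t/\pi)$ is $O(1)$ in $L^2(\rho_t)$, and the same holds for $v_t$ by \eqref{drift1}. This gives $\nabla g\in L^2(\rho)$. Testing \eqref{FP} against functions with $\max_i|\nabla_iF|\le1/N$ gives $\W_1(\rho,\tilde\pi)\le C\tau$. Integrating \eqref{FP} over a period gives \eqref{weak}.

Lemma \ref{lem:inv} yields $\|\tilde Y_n^k\|^2_{L^{2r}}\le Cr$, so \eqref{drift1} and Jensen's inequality imply the first bound in \eqref{v}. Likewise \eqref{drift2} implies $\int e^{c|v|^2/\tau}\d\rho\le e^{CN}$, and the variational formula for entropy gives the second bound. The last claim is \eqref{level} with $\psi=1$.
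\end{proof}

\subsection{Functional inequalities for IPS}
We compare measures with Besag's pseudo-likelihood \cite{Besag},
\[
\Pi(x)=\prod_{i=1}^N\pi\big(x^i\,\big|\,(x^j)_{j\ne i}\big),\qquad\omega_N=\max\{0,\log\Pi(\R^{Nd})\}.
\]
This measure is not normalized. For a probability density $\varrho$ and a Borel set $\Omega$, the log-sum inequality gives
\begin{equation}\label{logsum}
H(\varrho|\Pi)\ge\varrho(\Omega)\log\frac1{\Pi(\Omega)}-\varrho(\Omega^c)\,\omega_N-\log2.
\end{equation}

\begin{lemma}\label{lem:Pi}
The following statements hold.
\begin{enumerate}
\item $H(\varrho|\Pi)\le CI(\varrho|\pi)$ for every $\varrho$, and $\omega_N=o(N)$.
\item For each $\delta>0$ there is $c>0$ such that, for large $N$,
\[
\Pi\big(\W_2(\mu^x,\Gamma\mu^x)>\delta\big)\le e^{-cN},\qquad\pi(\A_\delta^c)\le e^{-cN}.
\]
\item If $\W_2(\mu_n,\Gamma\mu_n)\to0$, then a subsequence of $(\mu_n)$ converges in $\W_2$ to a point of $\Z$. In particular $\Z$ is compact.
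\end{enumerate}
\end{lemma}

Our only structural hypothesis concerns the global minimizers.

\begin{assumption}\label{as:min}
There is a finite group $\G\subset O(d)$, possibly trivial, which preserves $V$ and $U$ and for which $\M=\{\bar\pi_1,\dots,\bar\pi_k\}$ is a single orbit. For $\bar\pi=\bar\pi_1$ and every nonzero $u\in L^2(\bar\pi)$ of mean zero,
\[
\int u^2\d\bar\pi+\iint U(x-y)u(x)u(y)\,\bar\pi(\d x)\bar\pi(\d y)>0.
\]
\end{assumption}

The group acts on all particles simultaneously. Under this assumption the LSI can fail only through the mass of an exponentially rare set.

\begin{theorem}\label{thm:static}
Under Assumption \ref{as:min} there is $\delta_1>0$ such that, with $S=\A_{\delta_1}^c$, every $\G$-invariant probability density $\varrho$ satisfies
\begin{gather}
\W_1(\varrho,\pi)^2\le\frac CNH(\varrho|\pi),\label{T1}\\
H(\varrho|\pi)\le CI(\varrho|\pi)+CN\int_S(\sqrt\varrho-\sqrt\pi)^2\d x.\label{LSI}
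\end{gather}
Also $H(\bar\pi_a^{\otimes N}|\pi)\le C$ for each $a$. If $\Z$ is a single point, the last term of \eqref{LSI} can be omitted.
\end{theorem}

Lemma \ref{lem:Pi} and Theorem \ref{thm:static} are proved in the Appendix. We also note that, by the Holley--Stroock lemma, $\pi$ always satisfies an LSI with constant $e^{CN}$. Thus for any bounded range of $N$, \eqref{T1} holds, and so does \eqref{LSI} without its last term.

\subsection{Error on rare sets}
This subsection does not use Assumption \ref{as:min}. We need one fact about the critical set, proved in the Appendix.

\begin{lemma}\label{lem:strata}
$\Z$ is a countable union of subsets, in each of which any two points are joined by a curve $(\mu_u)_{u\in[0,1]}$ in $\Z$ such that $u\mapsto U*\mu_u$ is $C^1$ with values in $C_b(\R^d)$.
\end{lemma}

\begin{theorem}\label{thm:rare}
For every $c_0>0$ there are $N_1$ and $\tau_1>0$ such that, if $N\ge N_1$ and $\tau\le\tau_1$, every Borel set $S$ with $\pi(S)\le e^{-c_0N}$ satisfies
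\[
\int_S(\sqrt\rho-\sqrt\pi)^2\d x\le\tau^2e^{-c_0N/2}.
\]
In particular $\rho(S)\le4e^{-c_0N/2}$.
\end{theorem}

\begin{proof}
Constants may depend on $c_0$, and $N$ is large.

\emph{Step 1: reduction to the range of $g$.} The Poincar\'e constant of $\pi$ is at most $e^{CN}$. By \eqref{crude} and \eqref{v}, we can fix $M\ge1$ such that
\begin{equation}\label{E}
(\rho+\pi)(E)\le2e^{-MN}\quad\Longrightarrow\quad\int_E(\sqrt\rho-\sqrt\pi)^2\d x\le\tau^2e^{-c_0N}.
\end{equation}
By Lemma \ref{lem:inv} and the formula for $\pi$, we can fix $R$ with $(\rho+\pi)(\BB_R^c)\le e^{-MN}$. Let $\ell$ be the uniform distribution on $\BB_R$. By \eqref{density}, the densities $\rho,\pi,\ell$ agree on $\BB_R$ up to factors $e^{CN}$. For a constant $M'$, choose quantiles $a_-\le a_+$ with
\[
\ell(g<a_-)\le e^{-M'N}\le\ell(g\le a_-),\qquad\ell(g>a_+)\le e^{-M'N}\le\ell(g\ge a_+).
\]
Then $|a_\pm|\le CN$. Fix $M'$ so large that \eqref{E} applies to $E=\BB_R^c\cup\{g\notin[a_-,a_+]\}$.

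By \eqref{E} and Cauchy--Schwarz, $|\rho(E)-\pi(E)|\le\tau$. So $\rho(E^c)/\pi(E^c)=e^{O(\tau)}$. This ratio lies in $[e^{a_-},e^{a_+}]$, hence $|g|\le a_+-a_-+C\tau$ on $E^c$. Put $\ep=c_0/8$. We claim that, for large $N$ and small $\tau$,
\begin{equation}\label{range}
a_+-a_-\le\min\{\ep N,\ \tau e^{\ep N}\}.
\end{equation}
Granting this, $(e^{g/2}-1)^2\le g^2e^{|g|}\le C\tau^2e^{3\ep N}$ on $E^c$. The integral over $S$ is then at most $\tau^2e^{-c_0N}(1+Ce^{3\ep N})$, which proves the theorem.

\emph{Step 2: a measure on each level.} We may assume $a_+-a_-\ge2\tau$. Let $a\in[a_-+\tau,a_+-\tau]$. The truncation of $g-a$ to $[-\tau,\tau]$ has variance at least $\tau^2e^{-M'N}$ under $\ell$. The Poincar\'e inequality on a ball, \eqref{level}, and \eqref{v} with $r=4$ give
\[
\tau^2e^{-M'N}\le e^{CN}\int_{|g-a|<\tau}|\nabla g|^2\d\rho\le e^{CN}\int_{|g-a|<\tau}|v|^2\d\rho\le e^{C'N}\tau^2\rho(|g-a|<\tau)^{1/2}.
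\]
So $\rho(|g-a|<\tau)\ge e^{-CN}$, however small $\tau$ is. For $1\le q\le1/\tau$ define the probability density $\varrho_a\propto e^{-q|g-a|}\rho$. Its normalizing constant is at least $e^{-C_1N}$ for some $C_1$. Therefore
\begin{equation}\label{window}
\varrho_a\le e^{C_1N}\rho,\qquad\varrho_a(\Omega_a^c)\le e^{-N},\qquad\text{where }\Omega_a=\{|g-a|\le(C_1+1)N/q\}.
\end{equation}
Since $|\nabla\log(\varrho_a/\pi)|\le2q|\nabla g|$, Lemma \ref{lem:Pi} and \eqref{level} give
\begin{equation}\label{Ha}
H(\varrho_a|\Pi)\le Cq^2\int|v|^2\d\varrho_a.
\end{equation}

\emph{Step 3: the bound $a_+-a_-\le\ep N$.} Suppose it fails along a sequence with $N\to\infty$, $\tau\to0$ and arbitrary $p$. We may assume $a_\pm/N\to s_\pm$ with $s_-<s_+$. For $\mu\in\Z$ put
\[
G_N(\mu)=\frac1N\int g\,\d\mu^{\otimes N}.
\]
By \eqref{density}, $|G_N|\le C$ and $|G_N(\mu)-G_N(\mu')|\le C\W_2(\mu,\mu')^{1/2}$. Along a subsequence, $G_N\to G$ uniformly on $\Z$.

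We first show that $G(\Z)$ is countable. For $\mu\in\Z$ and $X\sim\mu^{\otimes N}$, independence gives
\[
I(\mu^{\otimes N}|\pi)=\sum_i\E\Big|\frac1{N-1}\sum_{j\ne i}K(X^i-X^j)-K*\mu(X^i)\Big|^2\le C.
\]
Also $H(\mu^{\otimes N}|\rho)\le CN$ by \eqref{density}. Hence \eqref{logcacc}, \eqref{v} and the Poincar\'e inequality for $\mu^{\otimes N}$ yield $\Var_{\mu^{\otimes N}}g\le C(1+N\tau)$. Along a curve from Lemma \ref{lem:strata}, with $w_u=U*\mu_u$,
\[
\Big|\frac{\d}{\d u}G_N(\mu_u)\Big|=\frac1N\Big|\mathrm{Cov}_{\mu_u^{\otimes N}}\Big(g,\sum_i\dot w_u(x^i)\Big)\Big|\le C\|\dot w_u\|_\infty\Big(\frac1N+\tau\Big)^{1/2}\to0.
\]
So $G$ is constant on each of the countably many subsets in that lemma.

We next show that $G(\Z)\supset(s_-,s_+)$, which is a contradiction. Fix $s$ in this interval, and take $a=Ns$ and $q=\tau^{-1/4}$. By \eqref{v}, \eqref{window} and \eqref{Ha},
\[
H(\varrho_a|\Pi)\le C\sqrt\tau N=o(N).
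\]
Then \eqref{logsum} and Lemma \ref{lem:Pi} imply $\varrho_a(\W_2(\mu^x,\Gamma\mu^x)>\delta)\to0$ for every $\delta>0$. So there are points $x_N\in\Omega_a$ with $\W_2(\mu^{x_N},\Gamma\mu^{x_N})\to0$. They satisfy $g(x_N)/N\to s$, and along a subsequence $\mu^{x_N}\to\mu\in\Z$ in $\W_2$. Let $X\sim\mu^{\otimes N}$. As $g$ is permutation invariant, \eqref{density} gives
\[
|g(x_N)/N-G_N(\mu)|\le C\,\E\big[(1+\|X\|)^2\,\W_2(\mu^{x_N},\mu^X)^{1/2}\big]\to0.
\]
Thus $s=G(\mu)$.

\emph{Step 4: the bound $a_+-a_-\le\tau e^{\ep N}$.} For $\tau\ge N^{-2}$ this follows from Step 3. Otherwise take $q=1/(N^2\tau)$. By \eqref{window} and \eqref{v} with $r=2N$,
\[
\int|v|^2\d\varrho_a\le\|v\|^2_{L^{2N}(\varrho_a)}\le e^{C_1}\|v\|^2_{L^{2N}(\rho)}\le CN^3\tau^2.
\]
So $H(\varrho_a|\Pi)\le C$ by \eqref{Ha}, and \eqref{logsum} gives $\Pi(\Omega_a)\ge c$. Levels spaced $3(C_1+1)N^3\tau$ apart have disjoint sets $\Omega_a$. There are therefore at most $Ce^{\omega_N}$ such levels, and
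\[
a_+-a_-\le CN^3\tau e^{\omega_N}.
\]
Since $\omega_N=o(N)$, this completes the proof of \eqref{range}.
\end{proof}

\begin{corollary}\label{cor:phase}
For every $\delta>0$ there are $c,\tau_1>0$ and $N_1$ such that $\tilde\pi(\A_\delta^c)\le e^{-cN}$ for all $N\ge N_1$, $\tau\le\tau_1$ and $p$.
\end{corollary}

\begin{proof}
For the stationary scheme,
\[
\tilde\pi(\A_\delta^c)\le\rho(\A_{\delta/2}^c)+\sup_{t\le\tau}\PP(\|Y_t-Y_0\|>\delta/2).
\]
The first term is exponentially small by Lemma \ref{lem:Pi} and Theorem \ref{thm:rare}. Lemma \ref{lem:inv} gives $\E e^{c|Y_t-Y_0|^2/\tau}\le e^{CN}$, so the second is at most $e^{-N}$ for small $\tau$.
\end{proof}

\subsection{Wasserstein-1 error in long time}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:pot} and \ref{as:min} there are positive constants $\tau_0,\lambda,\delta_0$ depending only on $V,U$, and $C=C(V,U,M_4)$, with the following properties. Let $\tau\le\tau_0$, let $p\ge2$ divide $N$, and let $\max_i\int|x^i|^4\d\nu\le M_4$.
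\begin{enumerate}
\item The bias satisfies $\W_1(\tilde\pi,\pi)\le C\tau$, and
\[
\W_1(\nu\tilde q_{n\tau},\pi)\le C\tau+C\exp(-e^{-CN}n\tau),\qquad\forall n\ge0.
\]
\item If $\nu$ is $\G$-invariant and $\ep_N=e^{-\lambda N}+\nu(\A_{\delta_0}^c)^{1/2}$, then
\begin{align}
\W_1(\nu\tilde q_{n\tau},\pi)&\le C(\tau+e^{-\lambda n\tau}+\ep_N),&&n\ge0,\label{mainW}\\
\frac1NH(\nu\tilde q_{n\tau}|\pi)&\le C(\tau+e^{-\lambda n\tau}+\ep_N)^2,&&n\tau\ge3.\label{mainH}
\end{align}
\item If $\Z$ is a single point, then \eqref{mainW} and \eqref{mainH} hold for every such $\nu$, invariant or not, with $\ep_N=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the set in Theorem \ref{thm:static}. By Lemma \ref{lem:Pi} there is $c_0>0$ with $\pi(S)\le e^{-c_0N}$ for large $N$. In bounding the last term of \eqref{LSI}, we may assume $N\ge N_1$ and $\tau\le\tau_1$ for any fixed $N_1,\tau_1$. Indeed, that term can be omitted for $N<N_1$, and it is at most $CN\le C'N\tau^2$ for $\tau>\tau_1$.

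\emph{Part 1.} Apply \eqref{LSI} to $\rho$. Corollary \ref{cor:rho} and Theorem \ref{thm:rare} give
\[
H(\rho|\pi)\le CN\tau^2.
\]
So $\W_1(\rho,\pi)\le C\tau$ by \eqref{T1}. It remains to use $\W_1(\rho,\tilde\pi)\le C\tau$ and \eqref{slow}.

\emph{Part 2.} We first bound the probability of $S$ at all times. Let $x,y\in\A_{\delta_0}$. After applying a permutation and an element of $\G$ to $y$, we have $\|x-y\|\le2\delta_0$. This operation does not change $\PP_y(Y_t\in S)$. Integrate \eqref{harnack} over $y\in\A_{\delta_0}$ against $\tilde\pi$. For $t_n\ge2$ we obtain
\[
\frac1\tau\int_{t_n}^{t_{n+1}}\PP_x(Y_t\in S)^2\d t\le\frac{e^{4C\delta_0^2N}\rho(S)}{\tilde\pi(\A_{\delta_0})}.
\]
Fix $\delta_0$ with $4C\delta_0^2\le c_0/4$. By Corollary \ref{cor:phase} we may assume $\tilde\pi(\A_{\delta_0})\ge1/2$. By Theorem \ref{thm:rare} the right side is then at most $8e^{-c_0N/4}$. Hence the laws $\rho_t$ of the scheme started from $\nu$ satisfy
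\begin{equation}\label{stay}
\frac1\tau\int_{t_n}^{t_{n+1}}\rho_t(S)\,\d t\le\nu(\A_{\delta_0}^c)+3e^{-c_0N/8},\qquad t_n\ge2.
\end{equation}

For $t\ge1$, \eqref{drift1} with $r=2$ gives $\int|v_t|^2\d\rho_t\le CN\tau^2$, and \eqref{ibp} shows that $I(\rho_t|\pi)$ is bounded. The chain rule for the entropy \cite[Section 10.1.2]{AGS} therefore applies to \eqref{FP}. The laws $\rho_t$ are $\G$-invariant, so \eqref{LSI} gives
\[
\frac{\d}{\d t}H(\rho_t|\pi)\le-\frac12I(\rho_t|\pi)+CN\tau^2\le-2\lambda H(\rho_t|\pi)+CN\big(\tau^2+\rho_t(S)+\pi(S)\big).
\]
At a grid point $t_*\in[2,3]$, Lemma \ref{lem:density} gives $H(\rho_{t_*}|\pi)\le CN$. Integrate from $t_*$ and use \eqref{stay} on each step. After decreasing $\lambda$, this proves \eqref{mainH}. Then \eqref{mainW} follows from \eqref{T1} for $n\tau\ge3$, and from the moment bounds for $n\tau<3$.

\emph{Part 3.} Take $\G$ trivial and repeat the preceding paragraph with no term involving $S$.
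\end{proof}

\begin{remark}
Three comments place Theorem \ref{thm:main} in context.
\begin{enumerate}
\item The order in $\tau$ is optimal. For $V=|x|^2/2$ and $U=0$, each coordinate is Gaussian, with variance $1$ under $\pi$ and $(1-\tau/2)^{-1}$ under $\tilde\pi$. So $\W_1(\tilde\pi,\pi)\ge c\tau$.

\item Assumption \ref{as:min} holds for a dense set of potentials. Given any $(V,U)$, a minimizer $\bar\pi$ and $\ep\in(0,1)$, consider the pair
\begin{equation}\label{perturb}
\big(V+\ep\,U*\bar\pi,\ (1-\ep)U\big).
\end{equation}
Its free energy is $(1-\ep)\F+\ep H(\cdot|\bar\pi)$ up to a constant. The only minimizer is $\bar\pi$, and it is nondegenerate.

\item In the weakly interacting regime the gradient structure is not needed. Suppose that $b,K$ satisfy the hypotheses of \eqref{old} and are $C^2$ with bounded second derivatives. The proof of Lemma \ref{lem:drift} is unchanged. By \cite[Theorem 3.5]{YZ}, the semigroup $p_t$ of \eqref{IPS} contracts $\W_1$ by a factor $Ce^{-\beta t}$. Duhamel's formula and \eqref{drift1} then give
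\[
\W_1(\rho_t,\nu p_t)\le C\tau\int_0^te^{-\beta(t-s)}(1+s^{-1/2})\,\d s\le C\tau,
\]
so $\sqrt\tau$ can be replaced by $\tau$ in \eqref{old}.
\end{enumerate}
\end{remark}

\section{Error analysis of discrete RB--IPS for MVP}
\subsection{Approximation of the global minimizers}
\begin{corollary}
Under Assumptions \ref{as:pot} and \ref{as:min}, every $\W_1$ estimate of Theorem \ref{thm:main} remains true with $\pi$ replaced by $\frac1k\sum_a\bar\pi_a^{\otimes N}$ and with $C/\sqrt N$ added to the right side.
\end{corollary}

\begin{proof}
The mixture is $\G$-invariant. By convexity and Theorem \ref{thm:static}, its entropy relative to $\pi$ is at most $C$. Apply \eqref{T1}.
\end{proof}

For a $\G$-invariant start in $\A_{\delta_0}$, accuracy $\ep$ is thus reached with $N\asymp\ep^{-2}$, $\tau\asymp\ep$ and $n\tau\asymp\log\ep^{-1}$. For fixed $p$ the cost is $O(\ep^{-3}\log\ep^{-1})$. The count in \cite{YZ} for weak interactions is $O(\ep^{-4}\log\ep^{-1})$.

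At a degenerate minimizer we still obtain uniform convergence, though without a rate.

\begin{corollary}
Under Assumption \ref{as:pot} alone, if $\M$ is a single point, then $\sup_{N,p}\W_1(\tilde\pi,\pi)\to0$ as $\tau\to0$.
\end{corollary}

\begin{proof}
Take $X\sim\pi$ and $Y\sim\tilde\pi$, match their particles optimally, and list the pairs in uniformly random order. Both laws are exchangeable, so this is a coupling. Fix $\delta>0$. By Lemma \ref{lem:Pi}, Corollary \ref{cor:phase} and the moment bounds, its cost is at most $3\delta$ for $N\ge N_1(\delta)$ and $\tau\le\tau_1(\delta)$. For $N<N_1(\delta)$, the LSI and Corollary \ref{cor:rho} give $\W_1(\tilde\pi,\pi)\le C(\delta)\tau$.
\end{proof}

\subsection{An example without uniform ergodicity}
Suppose that $\Z$ contains two distinct points $\mu,\mu'$. Then \eqref{old} cannot hold for all initial laws with constants independent of $N$. Indeed, by the finite-time estimate \cite[Corollary 4.2]{YZ}, the schemes started from $\mu^{\otimes N}$ and $\mu'^{\otimes N}$ stay within $C(T)(\sqrt\tau+N^{-1/2})$ of their initial laws up to time $T$. Letting $\tau\to0$ and $N\to\infty$ in \eqref{old} would give $\W_1(\mu,\mu')\le2Ce^{-\lambda T}$ for every $T$. So the rate in Part 1 of Theorem \ref{thm:main} must in general depend on $N$.

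For a concrete case, let $d=1$, $J>2$ and
\[
U(x)=-J\cos x,\qquad V(x)=\frac{x^2}2+\log\sum_{j\in\mathbb Z}e^{-(x+2\pi j)^2/2}.
\]
Under $e^{-V}$ the angle $x$ is uniform on the circle. Take a minimizer $\bar\pi$ and write $U*\bar\pi=-Jr_*\cos(x-\vartheta)$. The potentials \eqref{perturb} satisfy both assumptions, with $\G$ trivial.

Let $I_0,I_1$ be the modified Bessel functions. Each root $r$ of
\[
r=(I_1/I_0)(h),\qquad h=J\big((1-\ep)r+\ep r_*\big),
\]
gives a critical point proportional to $e^{-V+h\cos(x-\vartheta)}$. The function $I_1/I_0$ is odd and bounded, with slope $1/2$ at the origin. So there are at least three roots for small $\ep$. The MVP then has at least three invariant distributions, and the bias is nevertheless $O(\tau)$ uniformly in $N$.

\section{Conclusion}
For smooth gradient systems, a first-order bias uniform in $N$ requires neither weak interaction nor uniform ergodicity. A nondegenerate global minimizer, unique up to symmetry, is enough. We have not determined the rate at a degenerate minimizer, or the weights that the scheme gives to minimizers unrelated by symmetry.

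\appendix
\section{Additional proofs for Section 3}

\begin{proof}[Proof of Lemma \ref{lem:ibp}]
Condition on all divisions. Let $r_0$ be the last grid point not exceeding $\max\{t-1,0\}$. Let $r_0<\dots<r_l=t$ consist of $t$ and the grid points of $[r_0,t)$. Then $T=t-r_0\in[t\wedge1,2]$. Write $B_j$ for the drift used from time $r_j$, and $s_j=r_{j+1}-r_j$. Given $Y_{r_0}=y_0$, the density of $(Y_{r_1},\dots,Y_{r_l})$ is proportional to
\[
\exp\Big(-\sum_j\frac{|y_{j+1}-y_j-s_jB_j(y_j)|^2}{4s_j}\Big).
\]
Integrate by parts in the direction that moves $y_j$ by $(r_j-r_0)\theta/T$. This gives the identity in \eqref{ibp} with
\[
M_t=\frac1{\sqrt2\,T}\sum_{j=0}^{l-1}\big(I-(r_j-r_0)\nabla B_j(Y_{r_j})\big)^{\top}(W_{r_{j+1}}-W_{r_j}).
\]
The matrices are adapted and have norm at most $1+2L$, which gives the exponential bound.

For \eqref{harnack}, let $l=\lceil1/\tau\rceil$, so that $t_l\in[1,2]$, and start $\tilde Y$ at $y$. The sequence $\tilde Y_j+(1-j/l)(x-y)$ starts at $x$ and equals $\tilde Y_l$ at step $l$. It solves \eqref{RB} with the noise shifted by an adapted drift of size at most $C|x-y|$. The Girsanov density has second moment at most $e^{C|x-y|^2}$. The Cauchy--Schwarz inequality and the Markov property at $t_l$ finish the proof.
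\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Integrating \eqref{ibp} against a Gaussian $\theta$ gives $\E e^{c|M_t|^2}\le e^{CN}$. Since $-\nabla\log\varrho$ is a conditional expectation of $M_t$, we get $\|\nabla\log\varrho\|_{L^r(\varrho)}\le C\sqrt r$ for $r\ge N$. Take $r=\Lambda Nd$ with $\Lambda\ge2$, and let $u=\varrho^{1/r}$. Then $\|\nabla u\|_{L^r(\d x)}\le C/\sqrt r$.

We follow the proof of Morrey's inequality and track the dimension. Let $\delta=\|x-y\|$, and note that $|\BB_\delta|\ge(c\delta)^{Nd}$. By H\"older's inequality, $u(x)$ differs from the average of $u$ over $x+\BB_\delta$ by at most
\[
\delta\sqrt N\,\|\nabla u\|_{L^r}\int_0^1|\BB_{s\delta}|^{-1/r}\d s\le2\delta\sqrt N\,\|\nabla u\|_{L^r}|\BB_\delta|^{-1/r}.
\]
The same bound holds at $y$. Translating the ball from $x$ to $y$ shows that it also bounds the difference of the two averages. Hence, for $x,y\in\BB_R$,
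\[
|u(x)-u(y)|\le C\Lambda^{-1/2}\delta^{1-1/\Lambda}\le C(R\delta/\Lambda)^{1/2}.
\]

We may assume $R\ge2R_0\ge1$. Since $\varrho(\BB_{2R_0})\ge3/4$ and $|\BB_{2R_0}|=e^{O(N)}$, some $x_0\in\BB_{2R_0}$ has $\varrho(x_0)=e^{O(N)}$, that is, $u(x_0)=e^{O(1/\Lambda)}$. Choosing $\Lambda=C'R^2$ with $C'$ large makes $1/2\le u\le2$ on $\BB_R$. Both bounds follow from $\log\varrho=r\log u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Let $P$ be the kernel of $\lceil1/\tau\rceil$ steps, and let $\mathcal V=\|x\|^2$. By \eqref{diss}, $P\mathcal V\le e^{-\alpha}\mathcal V+C_0$. On the set $\{\mathcal V\le4C_0/(1-e^{-\alpha})\}$, Lemma \ref{lem:density} shows that $P(x,\cdot)$ dominates $a=e^{-CN}$ times the uniform law on $\BB_1$. Under these two conditions, the quantitative Harris theorem \cite[Theorem 1.3]{HM} states that $P$ contracts the total variation distance with weight $1+a\mathcal V/(2C_0)$ by a factor $1-ca$, where $c=c(\alpha,C_0)$.

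This gives existence and uniqueness of $\tilde\pi$, and $\W_1(\nu\tilde q_{n\tau},\tilde\pi)\le Ca^{-1}e^{-can\tau/2}$. The same distance is at most $C$. The geometric mean of these bounds with weights $1/N$ and $1-1/N$ is \eqref{slow}.

Let $\mathcal V_{\mathcal I}=\exp(\frac\alpha8\sum_{i\in\mathcal I}|x^i|^2)$. A Gaussian integral and \eqref{diss} give, for $s\le\tau$,
\[
\E[\mathcal V_{\mathcal I}(Y_{t_n+s})\,|\,\tilde Y_n]\le e^{Cs|\mathcal I|}\,\mathcal V_{\mathcal I}(\tilde Y_n)^{1-\alpha s/2}.
\]
By Jensen's inequality, $\E\mathcal V_{\mathcal I}(\tilde Y_n)\le e^{C|\mathcal I|}$ for all $n$ when $\tilde Y_0=0$. Fatou's lemma transfers this to $\tilde\pi$, and the display extends it to intermediate times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Write $y=\tilde Y_n$, $s=t-t_n$, $\D=\D_n$, $\zeta=\sqrt2(W_t-W_{t_n})$ and $Z=Y_t=y+sB_\D(y)+\zeta$. Fix $i$. Given $\D$, choose $J$ uniformly in $\{1,\dots,N\}\setminus\{i\}$ and $J'$ uniformly in $\CC(i)\setminus\{i\}$, independently of each other and of everything else. Let $\D'$ be $\D$ with the labels $J,J'$ exchanged. The map $(\D,J',J)\mapsto(\D',J,J')$ is an involution of the set of admissible triples, on which the law is uniform. So $(\D',J)$ has the law of $(\D,J')$.

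Put $\Delta=B_{\D'}-B_\D$ and $\mathcal E=\exp(\frac12\Delta(y)\cdot\zeta-\frac s4|\Delta(y)|^2)$. Shifting the Gaussian $\zeta$ gives, for bounded $\phi$,
\[
\E[K(y^i-y^{J'})\phi(Z)]=\E[K(y^i-y^J)\phi(Z+s\Delta(y))]=\E[K(y^i-y^J)\,\mathcal E\,\phi(Z)].
\]
In the same way $\E[\mathcal E|Z]=1$. Averaging over $J'$ produces the batch force, and averaging over $J$ produces the full force. Hence
\begin{equation}\label{vrep}
v^i_t(Z)=\E\big[B^i(y)-B^i(Z)+K(y^i-y^J)(\mathcal E-1)\,\big|\,Z\big].
\end{equation}

Define the weights
\[
a_k=\mathbf 1_{k\in\{i,J,J'\}}+\frac1p\mathbf 1_{k\in\CC(i)\cup\CC(J)}+\frac1N,\qquad\sum_ka_k\le6.
\]
The exchange affects at most two batches. Therefore
\begin{gather*}
|\Delta^k|+|\nabla_kB^i|\le Ca_k,\qquad|\Delta^k(y)-\Delta^k(z)|\le Ca_k\Big(|y^k-z^k|+\sum_la_l|y^l-z^l|\Big),\\
|B^i(y)-B^i(z)-\nabla B^i(z)(y-z)|\le C\sum_ka_k|y^k-z^k|^2.
\end{gather*}
Also $|Z^k-y^k|\le|\zeta^k|+Cs(1+|y^k|)$. So the integrand in \eqref{vrep} equals $A(Z)\zeta+\mathcal R$, where
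\begin{gather*}
A(z)=-\nabla B^i(z)+\tfrac12K(z^i-z^J)\Delta(z)^\top,\\
|\mathcal R|\le C\sum_ka_k\big(|\zeta^k|^2+s(1+|y^k|^2)\big)+C|\mathcal E-1-\log\mathcal E|.
\end{gather*}
Given $(y,\D,J,J')$, the variable $\log\mathcal E$ is Gaussian with mean and variance $O(s)$. So the last term has $L^r$ norm at most $Crs$ when $rs\le4$. The weights are independent of $(y,\zeta)$, and therefore $\|\mathcal R\|_{L^r}\le Cs(r+\max_k\|y^k\|^2_{L^{2r}})$.

Given $\D$, Gaussian integration by parts and \eqref{ibp} give
\[
\E[\zeta\phi(Z)]=2s\,\E\nabla\phi(Z)=2s\,\E[M_t\phi(Z)].
\]
Thus $\E[A(Z)\zeta|Z]=2s\,\E[A(Z)M_t|Z]$. The $k$-th block of $A$ is bounded by $Ca_k$. Conditionally on the divisions, $\|M_t^k\|_{L^r}\le C\sqrt{r/(t\wedge1)}$. Minkowski's inequality now gives \eqref{drift1}.

For \eqref{drift2}, the identity $\E[\mathcal E|Z]=1$ gives
\[
\E[|\mathcal E-1|\,|\,Z]=2\E[(1-\mathcal E)_+|Z]\le2\E[|\log\mathcal E|\,|\,Z].
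\]
By \eqref{vrep} and Cauchy--Schwarz,
\[
|v_t^i(Z)|^2\le C\,\E\Big[\sum_k\E[a_k|\D]\,\big(|\zeta^k|^2+s^2(1+|y^k|^2)\big)\,\Big|\,Z\Big].
\]
For fixed $k$ and $\D$, the sum of $\E[a_k|\D]$ over $i$ is at most $7$. Summing over $i$ proves \eqref{drift2}.
\end{proof}

The next two proofs use the Hilbert seminorm $\|\eta\|_*^2=\int|\hat\eta|^2\d|m|$ on finite signed measures. It is weakly continuous on probability measures, and
\[
\Big|\int U*\eta\,\d\eta'\Big|\le\|\eta\|_*\|\eta'\|_*,\qquad\|U*\eta\|_\infty\le C\|\eta\|_*,
\]
\[
\|\mu-\mu'\|_*\le C\min\{\|\mu-\mu'\|_{\mathrm{TV}},\W_2(\mu,\mu')\}.
\]
For $\bar\pi\in\M$ and $\eta=\mu-\bar\pi$, let $w_\eta=U*\eta-\int U*\eta\,\d\bar\pi$ and
\[
\Phi_1(\eta)=\frac12\int U*\eta\,\d\eta,\qquad\Phi_2(\eta)=2\Phi_1(\eta)+\log\int e^{-w_\eta}\d\bar\pi.
\]
For $j=1,2$ we have $\Phi_j(0)=0$ and
\begin{equation}\label{Phi}
|\Phi_j(\eta)-\Phi_j(\eta')|\le C(\|\eta\|_*+\|\eta'\|_*)\|\eta-\eta'\|_*.
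\end{equation}
Under $\pi$, the conditional law of particle $i$ is $\Gamma$ applied to the empirical measure of the other particles. So, with $\eta^x=\mu^x-\bar\pi$ and $Z_N=\int e^{-N\Phi_1(\eta^x)}\d\bp$,
\begin{equation}\label{formulas}
\begin{aligned}
\pi&=e^{O(1)}Z_N^{-1}e^{-N\Phi_1(\eta^x)}\,\bp,\\
\Pi&=e^{O(1)}\prod_i\Gamma\mu^x(x^i)=e^{O(1)}e^{-N\Phi_2(\eta^x)}\,\bp.
\end{aligned}
\end{equation}
Since $\int\|\eta^x\|_*^2\d\bp\le C/N$, Jensen's inequality gives $Z_N\ge c$.

\begin{proof}[Proof of Lemma \ref{lem:Pi}]
The measures $\Gamma\mu$ are uniformly bounded perturbations of $e^{-V_0}$. So they share an LSI constant and form a relatively compact set for $\W_2$. Since $|\log\Gamma\mu-\log\Gamma\mu'|\le C\|\mu-\mu'\|_*$, Talagrand's inequality gives
\[
\W_2(\Gamma\mu,\Gamma\mu')^2\le C\|\mu-\mu'\|_*.
\]
This proves Part 3.

The entropy bound follows an argument of \cite{CRW}. Conditioning decreases differential entropy, so $\int\varrho\log\varrho\le\sum_i\int\log\varrho(x^i|(x^j)_{j\ne i})\,\d\varrho$. The LSI for each conditional law of $\pi$ then gives
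\[
H(\varrho|\Pi)\le\sum_i\int\log\frac{\varrho(x^i|(x^j)_{j\ne i})}{\pi(x^i|(x^j)_{j\ne i})}\,\d\varrho\le CI(\varrho|\pi).
\]

For fixed $\mu$, the function $x\mapsto\W_2(\mu^x,\Gamma\mu)$ is $N^{-1/2}$-Lipschitz, and its mean under $(\Gamma\mu)^{\otimes N}$ tends to zero. Hence, for large $N$,
\begin{equation}\label{conc}
(\Gamma\mu)^{\otimes N}\big(\W_2(\mu^x,\Gamma\mu)>\delta/2\big)\le e^{-c\delta^2N},
\end{equation}
with $c$ independent of $\mu$ and $\delta$.

Since $\Pi\le e^{CN}\prod_ie^{-V(x^i)}$, we can fix $R$ with $\Pi(\BB_R^c)\le e^{-N}$. Cover the weakly compact set $\{\mu:\int|x|^2\d\mu\le R^2\}$ by finitely many $\|\cdot\|_*$-balls of radius $\ep$. When $\mu^x$ lies in the ball centered at $\mu$, we have
\[
\Pi(x)\le Ce^{C\ep N}(\Gamma\mu)^{\otimes N}(x),\qquad\W_2(\Gamma\mu^x,\Gamma\mu)\le C\sqrt\ep.
\]
As $\ep$ is arbitrary, $\omega_N=o(N)$. Taking $\ep$ small compared with $\delta^2$ and using \eqref{conc} gives the first bound of Part 2.

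By the theorems of Sanov and Varadhan, $\mu^x$ satisfies a large deviation principle under $\pi$ in the weak topology, with good rate function $\F-\min\F$. Cover $\M$ by finitely many open $\|\cdot\|_*$-balls of radius $\ep$ centered in $\M$. The complement of their union is exponentially unlikely. In the ball centered at $\bar\pi$, \eqref{formulas} gives $\pi\le Ce^{\ep^2N}\bp$. For small $\ep$, \eqref{conc} now gives the second bound of Part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
It suffices to treat large $N$. We tighten a defective LSI by a Poincar\'e inequality, as \cite{SW} does for convex energies. Step 2 uses the entropy representation of \cite{DuE}, and Step 4 adapts the weak Poincar\'e argument of \cite{RW}.

\emph{Step 1: a mean-field inequality.} We claim that there are $c_1,\delta>0$ such that, for $j=1,2$ and $\eta=\mu-\bar\pi$ with $\|\eta\|_*\le2\delta$,
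\[
H(\mu|\bar\pi)+\Phi_j(\eta)\ge2c_1\|\eta\|_*^2.
\]
Otherwise there are $\mu_n$ with $0<\ep_n=\|\eta_n\|_*\to0$ and $H(\mu_n|\bar\pi)+\Phi_j(\eta_n)\le o(\ep_n^2)$. Then $H(\mu_n|\bar\pi)\le C\ep_n^2$ by \eqref{Phi}. So $u_n=2(\sqrt{\mu_n/\bar\pi}-1)/\ep_n$ is bounded in $L^2(\bar\pi)$, and a subsequence has a weak limit $u$.

The measures $\eta_n/\ep_n=(u_n+\ep_nu_n^2/4)\bar\pi$ have bounded total variation and converge to $u\bar\pi$ against bounded functions. By dominated convergence they also converge in $\|\cdot\|_*$. Hence $u\ne0$ and $\int u\,\d\bar\pi=0$. The variational formula for entropy, tested with $\ep_n\phi$ for bounded $\phi$, gives $\liminf H(\mu_n|\bar\pi)/\ep_n^2\ge\frac12\int u^2\d\bar\pi$. With $w=w_{u\bar\pi}$ we obtain in the limit
\[
\int u(u+w)\,\d\bar\pi\le0\quad(j=1),\qquad\int(u+w)^2\d\bar\pi\le0\quad(j=2).
\]
Either contradicts Assumption \ref{as:min}. This proves the claim. By \eqref{Phi}, there is then a small $\ep>0$ with
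\begin{equation}\label{mf}
(1-\ep)H(\mu|\bar\pi)+\Phi_j(\eta)\ge c_1\|\eta\|_*^2\qquad\text{whenever }\|\eta\|_*\le2\delta.
\end{equation}
Fix $\delta_1$ such that $\W_2(\mu,\bar\pi)\le\delta_1$ implies $\|\eta\|_*\le\delta$. Let $A_a=\{x:\W_2(\mu^x,\bar\pi_a)\le\delta_1\}$, so that $S^c=\bigcup_aA_a$. By symmetry, every estimate for $\bar\pi=\bar\pi_1$ holds for each $\bar\pi_a$.

\emph{Step 2: passage to $N$ particles.} Let $X\sim\varrho$, where $\varrho$ is arbitrary with $H_0=H(\varrho|\bp)<\infty$. Consider the random measure
\[
\hat\mu=\frac1N\sum_i\Law(X^i|X^1,\dots,X^{i-1}),\qquad\eta'=\hat\mu-\bar\pi.
\]
The chain rule and convexity give $H_0\ge N\,\E H(\hat\mu|\bar\pi)$. Orthogonality of martingale increments gives $\E\|\mu^X-\hat\mu\|_*^2\le C/N$. By \eqref{Phi},
\[
\Phi_j(\eta^X)\ge\Phi_j(\eta')-c_1\|\eta'\|_*^2-C\|\mu^X-\hat\mu\|_*^2.
\]
Apply \eqref{mf} to $\hat\mu$ on the event $\{\|\eta'\|_*\le2\delta\}$. The complement has probability at most $\varrho(A_1^c)+C/N$, and $\Phi_j(\eta')$ and $\|\eta'\|_*$ are bounded. Thus
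\begin{equation}\label{lower}
H_0+N\,\E\Phi_j(\eta^X)\ge\ep H_0-C-CN\varrho(A_1^c).
\end{equation}
Pinsker's inequality for $\hat\mu$ also gives $N\,\E\|\eta^X\|_*^2\le C(1+H_0)$.

\emph{Step 3: the transport inequality.} For $E\subset A_1$, apply \eqref{lower} with $j=1$ to $\varrho=\pi(\cdot|E)$. Here $H(\varrho|\pi)=-\log\pi(E)$ and $H_0\ge-\log\bp(E)$. So \eqref{formulas} gives
\[
Z_N\pi(E)\le C\,\bp(E)^\ep.
\]
Since $\pi(A_1)\ge1/(2k)$ by Lemma \ref{lem:Pi}, we get $c\le Z_N\le C$. It follows from Step 2 that every $\varrho$ satisfies
\begin{equation}\label{upper}
H(\varrho|\pi)\le C\big(1+H(\varrho|\bp)\big).
\end{equation}
In particular $H(\bp|\pi)\le C$.

For $E\subset S$ we have $\pi(E)\le\min\{e^{-cN},e^{CN}\bp(E)\}\le\bp(E)^{c/(c+C)}$. Combining the two cases,
\begin{equation}\label{dom}
\pi(E)\le C\,\bp(E)^{c}\qquad\text{for every $\G$-invariant set }E.
\end{equation}
Let $F$ be $\G$-invariant with $\max_i|\nabla_iF|\le1/N$. Under $\bp$ it has Gaussian tails at scale $N^{-1/2}$. By \eqref{dom} the same holds under $\pi$, so $\int e^{s(F-\pi(F))}\d\pi\le e^{Cs^2/N}$ for all $s$. The variational formula gives $\varrho(F)-\pi(F)\le C(H(\varrho|\pi)/N)^{1/2}$. Invariant test functions suffice in the Kantorovich duality between invariant measures, so \eqref{T1} follows.

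\emph{Step 4: the entropy inequality.} Partition $\R^{Nd}$ into sets $\Omega_a\subset A_a\cup S$, $a=1,\dots,k$. For any $\varrho$, let $s_a=\varrho(\Omega_a)$ and $\varrho^a=\varrho(\cdot|\Omega_a)$. Convexity, \eqref{upper}, and \eqref{lower} with $j=2$ give
\[
H(\varrho|\pi)\le C+C\sum_as_aH(\varrho^a|\bar\pi_a^{\otimes N})\le C'\Big(1+\sum_as_aH(\varrho^a|\Pi)\Big)+C'+C'N\varrho(S)+C''\big(1+N\varrho(S)\big).
\]
The last sum is at most $H(\varrho|\Pi)+\log k\le CI(\varrho|\pi)+\log k$. Hence $H(\varrho|\pi)\le C(1+I(\varrho|\pi)+N\varrho(S))$. In terms of $\mathcal Q(u)=\int|\nabla u|^2\d\pi+N\int_Su^2\d\pi$, this reads
\begin{equation}\label{defective}
\mathrm{Ent}_\pi(u^2)\le C\mathcal Q(u)+C\pi(u^2).
\end{equation}

We claim that $\pi(u^2)\le C\mathcal Q(u)$ for all $\G$-invariant $u$ with $\pi(u)=0$. Otherwise there is a sequence of such functions with $N\to\infty$, $\pi(u^2)=1$ and $\mathcal Q(u)\to0$. By \eqref{defective}, the functions $u^2$ are uniformly integrable.

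Let $u_M$ be the truncation of $u$ to $[-M,M]$, and let $Q=N\Phi_1(\eta^x)$. Since $\nabla_iQ=\nabla U*\eta^x(x^i)$, we have $\int(|Q|+|\nabla Q|^2)\,\d\bp\le C$. Put $\chi=\min\{1,(2-Q/R)_+\}$. On the support of $\chi$, \eqref{formulas} gives $\bp\le Ce^{2R}\pi$. By the Poincar\'e inequality for $\bp$ and Markov's inequality,
\[
\Var_{\bp}(\chi u_M)\le Ce^{2R}\mathcal Q(u)+CM^2/R^2,\qquad\bp(\chi\ne1)\le C/R.
\]
Letting $N\to\infty$ and then $R\to\infty$ gives $\Var_{\bp}u_M\to0$. By \eqref{dom}, $\Var_\pi u_M\to0$ for each $M$. Uniform integrability gives $\Var_\pi u\to0$, a contradiction.

Now let $\varrho$ be $\G$-invariant, $f=\sqrt{\varrho/\pi}$ and $u=f-\pi(f)$. Since $(1-\pi(f))^2\le1-\pi(f)^2=\pi(u^2)$,
\[
\mathcal Q(u)\le2\mathcal Q(f-1)+2N\pi(S)\,\pi(u^2).
\]
As $N\pi(S)\to0$, the claim allows us to absorb the last term. Rothaus' inequality $\mathrm{Ent}_\pi(f^2)\le\mathrm{Ent}_\pi(u^2)+2\pi(u^2)$ (see \cite{BGL}) and \eqref{defective} then give $H(\varrho|\pi)\le C\mathcal Q(f-1)$. This is \eqref{LSI}.

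Finally suppose that $\Z$ is a single point. By Parts 2 and 3 of Lemma \ref{lem:Pi}, $\Pi(S)\le e^{-cN}$. Applying \eqref{lower} with $j=2$ to the normalized restriction of $\Pi$ to $A_1$ gives $\Pi(A_1)\le C$, so $\omega_N\le C$. By \eqref{logsum},
\[
N\varrho(S)\le C\big(1+I(\varrho|\pi)\big).
\]
Hence \eqref{defective} holds with $\mathcal Q(u)=\int|\nabla u|^2\d\pi$, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strata}]
We use a Lyapunov--Schmidt reduction. For $w\in C_b(\R^d)$ let $\gamma_w$ be the probability density proportional to $e^{-V-w}$, and let $\Psi(w)=w-U*\gamma_w$. The map $\Psi$ is real analytic on $C_b$, and $\mu\mapsto U*\mu$ identifies $\Z$ with its zero set. This set is compact.

The derivative of $\Psi$ is
\[
\dot w\mapsto\dot w+\int U(\cdot-y)\big(\dot w(y)-\gamma_w(\dot w)\big)\gamma_w(\d y).
\]
The map $y\mapsto U(\cdot-y)$ is bounded and Lipschitz into $C_b$, and $\gamma_w$ is tight. So the integral operator is a norm limit of finite rank operators, and the derivative is Fredholm.

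At a zero $w_0$, let $P$ be a bounded projection onto the range of the derivative. By the analytic implicit function theorem, $\{P\Psi=0\}$ is a finite-dimensional analytic manifold near $w_0$. In it, the zero set of $\Psi$ is defined by the finitely many analytic equations $(I-P)\Psi=0$. A real analytic set is a locally finite union of connected analytic submanifolds \cite[Section 2]{BM}, and any two points of such a submanifold are joined by a $C^1$ curve in it. Finitely many of these neighborhoods cover the zero set.
\end{proof}

\end{document}
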